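# Two-Sample High Dimensional Mean Test Based On A Pooled Prepivot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh, Ayyala and Hellebuyck test the equality of two $p$-dimensional means with the largest of $p$ prepivoted Welch statistics. They state a type I extreme value limit under eight moments and Cramér's condition when $\log p=o(N^2)$, where $N$ is the combined sample size. We show that this statement fails for normal data when $\log p\sim N^{2/3}$. We then estimate a single prepivot from all coordinates together and obtain the same limit law whenever $p\to\infty$ and $\log p=o(N)$. We assume comparable sample sizes, uniformly integrable squared standardized components, and sparse correlations bounded away from $\pm1$. No smoothness is needed. One tuning sequence must tend to zero slowly enough, and it is explicit under bounded moments of some order $q>2$ and bounded row sums of squared correlations. The test is consistent when one standardized signal exceeds $(1+c)\sqrt{2\log p}$ for a fixed $c>0$. No test combines this power with the correct level when $\log p$ is of order $N$ or larger.

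*Keywords:* High dimensional mean test; Prepivoting; Limiting null distribution; Random centering; Heavy tails; Sparse alternatives

## 1 Introduction

Genomic and imaging studies routinely compare two groups on far more variables than there are subjects. Hotelling's $T^2$ is then undefined. Its sum-of-squares replacements, such as those of Bai and Saranadasa [1] and Chen and Qin [2], are designed for many weak signals. Maximum-type tests, such as that of Cai et al. [3], are designed for a few strong ones. The maximum is harder to calibrate, because its null law depends on the far tails of the marginal statistics.

A substantial literature asks how large $p$ may be. Liu and Shao [4] justified chi-squared calibration of the marginal statistics for $\log p=o(N^{1/3})$ and derived an extreme value limit. Su and Zhao [5] showed that $o(N^{1/3})$ is the exact range of the Gaussian approximation for self-normalized sums, under three moments and correlations bounded away from one. Bootstrap calibration of simultaneous $t$-tests reaches $\log p=o(N^{1/2})$ under stronger moment conditions [6, 7, 8]. Wu et al. [9] allow dense correlations in a smaller range of dimensions. Jirak and Peer [10] estimate Edgeworth corrections from moments pooled across coordinates, for $p$ polynomial in $N$.

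Ghosh et al. [11] apply the prepivoting of Beran [12] to each coordinate. Their Theorem 2.2 states an extreme value limit for $\log p=o(N^2)$. We show that this theorem is false as stated. Moreover, no statistic can have both their null limit and their power property in that range.

We prove their limit law for a different prepivot in the range $\log p=o(N)$, under uniformly integrable second moments and weak correlation. We also obtain the joint limit of the largest roots. To our knowledge, no earlier extreme value limit for maxima of Studentized means covers this range under polynomial moments. The centering is estimated from the data, and this cannot be avoided. Under $q$ moments, even with uncorrelated components, there may be no deterministic centering once $\log p\gg N^{1-2/q}$.

Several earlier ideas are used. Calibrating the largest observation by the next largest ones goes back to Weissman [13]. It also underlies the covariance test [14], which Tian and Taylor [15] justified for non-normal errors when $\log p$ is a small power of $N$. Our centering is a free energy near the critical temperature of Derrida's random energy model [16]. Identifying the law of Gibbs weights through integration by parts comes from spin glass theory [17, 18, 19]. Poisson limits with random centering appear, for a linear spin model, in [20]. The main step here is an integration by parts formula for Studentized statistics that needs no approximation of their tail probabilities in relative error.

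Section 2 constructs the test and gives its null limit and power. Section 3 contains the negative results, and Section 4 is a short discussion. All proofs are in the Appendix.

## 2 Methodology

Let $\boldsymbol X_1,\dots,\boldsymbol X_n$ and $\boldsymbol Y_1,\dots,\boldsymbol Y_m$ be independent i.i.d. samples in $\mathbb R^p$, and let $N=n+m$. The dimension and the distributions may depend on $N$. The $i$th components have means $\mu_{Xi},\mu_{Yi}$ and finite positive variances $\sigma_{Xi}^2,\sigma_{Yi}^2$. We test
$$H_0:\boldsymbol\mu_X=\boldsymbol\mu_Y\quad\text{vs.}\quad H_1:\boldsymbol\mu_X\ne\boldsymbol\mu_Y .$$

### 2.1 Overview On Prepivoting

A root is prepivoted by evaluating an estimate of its distribution function at its observed value. The roots in [11] are
$$R_i=\frac{|\bar X_i-\bar Y_i|}{\sqrt{\hat\sigma^2_{Xi}/n+\hat\sigma^2_{Yi}/m}},\qquad i=1,\dots,p,$$
where the sample variances have divisors $n$ and $m$. We set $R_i=0$ if the denominator vanishes, and write $R_{(1)}\ge R_{(2)}\ge\cdots$ for the ordered roots. The statistic of [11] is
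$$T''=\Big[\max_i\Phi^{-1}\{\tilde J_i(R_i)\}\Big]^2-2\log p+\log\log p, \tag{1}$$
where $\tilde J_i(u)=2\Phi(u)-1+2N^{-1}\hat q_i(u)\Phi'(u)$. Here $\hat q_i$ is an Edgeworth polynomial of degree five, estimated from coordinate $i$.

### 2.2 Proposed Test Method

Let $h=h_N>0$ tend to zero and put $\beta=1+h$. Define
$$\hat a=\min\Big\{\frac2\beta\log\Big(h\sum_{i=1}^pe^{\beta R_i^2/2}\Big),\ 2\beta\log p\Big\},\qquad T=\max_iR_i^2-\hat a-\log(4\pi). \tag{2}$$

To motivate this, suppose the large values of $R_i^2/2$ form a Poisson process with intensity $e^{a/2-u}du$, where $a$ is unknown. For small $h$, the sum in (2) is dominated by the many points below $a/2$, and is close to $e^{\beta a/2}/h$. Solving for $a$ gives the first entry of the minimum. The second entry prevents numerous signals from inflating $\hat a$.

The pooled prepivot is $\hat J(R_i)$, where
$$\hat J(u)=\exp\{-p^{-1}e^{-(u^2-\hat a)/2}\}.$$
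By Mills' ratio, replacing every $\tilde J_i$ in (1) by $\hat J$ gives $T+o_P(1)$ whenever $T=O_P(1)$ and $p\to\infty$. We therefore work with $T$. It takes $O(Np)$ operations and needs no resampling.

### 2.3 Limiting null distribution and power

Let $(\rho_{ij})$ be the correlation matrix of $\bar{\boldsymbol X}-\bar{\boldsymbol Y}$. Let $\omega(u)$ be the supremum of $E\,\Xi^2 1\{|\Xi|>u\}$ over all $N$ and all standardized components $\Xi$ of $\boldsymbol X_1$ and $\boldsymbol Y_1$. We assume the following.

- **(C1)** $\omega(u)\to0$ as $u\to\infty$.
- **(C2)** $n/N$ is bounded away from $0$ and $1$.
- **(C3)** $\max_{i\ne j}|\rho_{ij}|\le r$ for a constant $r<1$.
- **(C4)** $\max_i\#\{j:|\rho_{ij}|>\eta_N\}\le p^{\eta_N}$ for some positive sequence $\eta_N\to0$.

Conditions (C3) and (C4) play the roles of (A4) and (A5) in [11], but they concern the data rather than the transformed roots. The analogue of (A5) is $\max_i\sum_j\rho_{ij}^2=O(1)$. When $p\to\infty$, it implies (C4) with $\eta_N=(\log p)^{-1/2}$.

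Put
$$\lambda=\min\{\log p,\ N/\log p\},\qquad \varepsilon=\{\lambda^{-1}+\omega(\lambda^{1/4})+\eta_N\}^{1/4}.$$
Call $h$ *admissible* if $h\to0$ and $\varepsilon=O(h^k)$ for every $k$. Under (C1) and (C4), if $p\to\infty$ and $\log p=o(N)$, then $\varepsilon\to0$ and $h=1/\log(1/\varepsilon)$ is admissible.

Suppose in addition that the standardized moments of some order $q>2$ are bounded and that $\max_i\sum_j\rho_{ij}^2=O(1)$. Then $\varepsilon=O(\lambda^{-c})$ for some $c>0$. In this case the explicit choice
$$h=1/\log\lambda \tag{3}$$
is admissible, and it depends only on $N$ and $p$.

**Theorem 2.1.** *Assume $H_0$ and (C1)–(C4). Let $p\to\infty$ with $\log p=o(N)$, and let $h$ be admissible. Then for every $u\in\mathbb R$,*
$$P(T\le u)\to\exp\Big\{-\frac1{2\sqrt\pi}e^{-u/2}\Big\}.$$
*More generally, let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$. For every fixed $k$,*
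$$\big(R_{(j)}^2-\hat a\big)_{j\le k}\ \xrightarrow{d}\ \big(-2\log\Gamma_j\big)_{j\le k}.$$

**Proof.** See Appendix.

The test that rejects when $T>q_\alpha=-\log(4\pi)-2\log\log(1-\alpha)^{-1}$ therefore has limiting size $\alpha$. To describe its power, let
$$s_i^2=\sigma_{Xi}^2/n+\sigma_{Yi}^2/m,\qquad \psi_i=(\mu_{Xi}-\mu_{Yi})/s_i .$$

**Theorem 2.2.** *Assume the conditions of Theorem 2.1 other than $H_0$.*

*(a) If $\max_i|\psi_i|\ge(1+c)\sqrt{2\log p}$ for a fixed $c>0$, then $P(T>q_\alpha)\to1$.*

*(b) If the number of nonzero $\psi_i$ is positive and bounded, then for every $M_N\to\infty$,*
$$P\Big(T\le q_\alpha,\ \max_{\psi_i\ne0}R_i^2\ge\max_{\psi_i=0}R_i^2+M_N\Big)\to0 .$$

**Proof.** See Appendix.

Theorem 2.3 of [11] requires $\max_i|\psi_i|/\sqrt{\log p}\to\infty$, whereas part (a) needs only a constant above $\sqrt2$. Part (b) says that a signal is detected once its squared root exceeds those of the noise by any diverging margin.

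## 3 Limits Of Calibration

**Theorem 3.1.** *Let $n=m$, and let $P_0$ be the model in which both samples are $N(0,I_p)$.*

*(a) If $p=\lceil\exp(N^{2/3})\rceil$, then $T''\to\infty$ in probability under $P_0$. Here $\Phi^{-1}$ is read as $+\infty$ on $[1,\infty)$ and as $-\infty$ on $(-\infty,0]$.*

*(b) Let $q>2$, $\log p=o(N)$ and $\log p/N^{1-2/q}\to\infty$. There is a null model, with uncorrelated components and bounded standardized $q$th moments, in which $\max_iR_i^2-a_N$ is not tight for any constants $a_N$.*

*(c) Let $\log p\ge cN$ for some $c>0$. Consider any tests with rejection probability at most $\alpha+o(1)$ under $P_0$. There are normal alternatives, with independent components and one nonzero signal satisfying*
$$\psi_i^2\ge\{1+o(1)\}\Big(1+\frac{\log p}{N}\Big)2\log p,$$
*against which the power is at most $\alpha+o(1)$.*

**Proof.** See Appendix.

The model $P_0$ satisfies (A1)–(A5) of [11], so part (a) contradicts their Theorem 2.2. Our Theorem 2.1 applies to the models in both (a) and (b). By part (c), the level and the power in Theorems 2.1 and 2.2(a) cannot be extended together beyond $\log p=o(N)$ by any test. If $\log p/N\to\infty$, the same is true of the weaker power property stated in [11].

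## 4 Discussion

Skewness, heavy tails and dependence not captured by correlations can shift the largest squared roots by a large random amount. Theorem 2.1 shows that, under its assumptions, they have no other effect on the extremes in the limit, and that the shift can be estimated.

The result has two limitations. Condition (C4) excludes a fixed positive correlation between all coordinates. Also, the results are asymptotic and the sequence (3) decreases slowly. We report no simulations and make no claim about accuracy in small samples.

## Appendix

Until the proof of Theorem 2.1 is complete, its assumptions are in force and $N$ is large. Put $x=\sqrt{2\log p}$. The constants $C,c>0$ do not depend on $N$ or on any index.

We write $o_*$ for a quantity bounded, uniformly in the indices, by a deterministic sequence that is $O(h^k)$ for every $k$. This class is closed under positive powers and under division by $h$. It contains $\varepsilon$, $1/x$, $x/\sqrt N$ and $p^{-\varepsilon}$. An event is *typical* if its complement has probability $o_*$.

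Define independent centered rows $\xi_l$, $1\le l\le N$, by
$$\xi_{li}=\frac{X_{li}-\mu_{Xi}}{ns_i}\quad(l\le n),\qquad \xi_{n+l,i}=-\frac{Y_{li}-\mu_{Yi}}{ms_i}\quad(l\le m).$$
Extend the labels to $I=\{\pm1,\dots,\pm p\}$ by $\xi_{l,-i}=-\xi_{li}$. Unless stated otherwise, sums over labels run over $I$. Let $c_l(i,j)=E\xi_{li}\xi_{lj}$. Then $|c_l(i,j)|\le C/N$, and $\rho_{ij}=\sum_lc_l(i,j)$ extends the correlation matrix to $I$.

Let $S_{Xi}$ and $S_{Yi}$ be the sums of $\xi_{li}$ over the two samples, and put
$$S_i=S_{Xi}+S_{Yi},\quad V_i^2=\sum_l\xi_{li}^2,\quad D_i=V_i^2-\frac{S_{Xi}^2}n-\frac{S_{Yi}^2}m,\quad t_i=\frac{S_i}{\sqrt{D_i}}.$$
Ratios with zero denominator are set to zero. Then $R_i=|t_i|$. Define
$$H_i=\tfrac12(t_i)_+^2,\qquad w_i=\frac{e^{\beta H_i}}{\sum_je^{\beta H_j}} .$$

We truncate at $b=\varepsilon\{N/(\min(n,m)\log p)\}^{1/2}$, which is of order $\varepsilon/x$. Since $b\sqrt{\min(n,m)}\ge\lambda^{1/4}$,
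$$E\,\xi_{li}^21\{|\xi_{li}|>b\}\le C\varepsilon^4/N. \tag{A.1}$$
Let $\zeta_{li}$ be $\xi_{li}1\{|\xi_{li}|\le b\}$ minus its mean, and let $Z_i=\sum_l\zeta_{li}$. Then $|\zeta_{li}|\le2b$ and $EZ_i^2\le1$. By (A.1), both $E\zeta_{li}\zeta_{lj}$ and $E\zeta_{li}\xi_{lj}$ equal $c_l(i,j)+O(\varepsilon^2/N)$.

The proof of Theorem 2.1 uses four lemmas.

**Lemma A.1.** *Let $B=\max_i(|S_{Xi}|+|S_{Yi}|)/V_i$ and*
$$\Omega=\{\min_iV_i^2\ge1/2,\ B^2\le240\log(pN)\}.$$
*Then $P(\Omega^c)\le CN^{-3}$ and $P(B>u,\Omega)\le4pe^{-u^2/80}$. In particular $E(B^2;\Omega)\le Cx^2$. On $\Omega$ we have $B^2/N\le C\varepsilon^4$ and $D_i=V_i^2\{1+O(\varepsilon^4)\}$. The same statements hold if one row is replaced by zero.*

*Proof.* Choose a constant $u_0$ with $\omega(u_0)\le1/4$. Keep only the terms of $V_i^2$ whose standardized observation is at most $u_0$ in absolute value. These terms lie in $[0,C/N]$ and have total mean at least $3/4-C/N$. Hoeffding's inequality gives $P(V_i^2<1/2)\le e^{-cN}$.

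Next we use the method of mixtures [21]. Let $S$ be $S_{Xi}$ or $S_{Yi}$. The inequality $e^{u-u^2/2}\le1+u+u^2/2$ gives
$$E\exp\{\theta S-\theta^2(V_i^2+1)/2\}\le1\qquad(\theta\in\mathbb R).$$
Integrate $\theta$ against the standard normal law and apply Cauchy–Schwarz. This yields
$$E\exp\frac{S^2}{4(V_i^2+2)}\le\{E(V_i^2+2)^{1/2}\}^{1/2}\le2 .$$
If $V_i^2\ge1/2$, then $V_i^2+2\le5V_i^2$. A union bound therefore gives $P(B>u,\min_iV_i^2\ge1/2)\le4pe^{-u^2/80}$. The remaining claims follow because $\log p=o(N)$ and $\log(pN)/N\le C/\lambda$. ∎

**Lemma A.2.** *We have $E\max_iZ_i^2\le Cx^2$. Moreover, there is a random set $\mathcal T\subset I$ such that, on a typical event:*

1. $\sum_ie^{H_i}\le p^{1+o_*}$;
2. $\sum_{i\notin\mathcal T}w_i=o_*$;
3. *$t_i/x$, $Z_i/x$ and $D_i$ all equal $1+o_*$ for $i\in\mathcal T$;*
4. *$|\rho_{ij}|\le\eta_N$ for distinct $i,j\in\mathcal T$.*

*Proof. Step 1: upper bounds.* Consider the entries $\xi_{li}$ with $|\xi_{li}|>b$. Let $K_i$ be their number, $W_i$ their sum and $U_i^2$ their sum of squares. Then $|W_i|\le\sqrt{K_i}\,U_i$, and $EK_i\le C\varepsilon^2x^2$ by (A.1).

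For $|\theta|\le3x$ we have $|\theta\zeta_{li}|\le C\varepsilon$, so
$$Ee^{\theta Z_i+2K_i}\le\prod_l\Big\{1+(1+C\varepsilon)\frac{\theta^2}2E\zeta_{li}^2+CP(|\xi_{li}|>b)\Big\}\le e^{\theta^2/2+C\varepsilon x^2}.$$
Taking $\theta=2x$ shows that $E\max_iZ_i^2\le Cx^2$ and that $\max_i|Z_i|\le2x$ is typical. For $|z|\le2x$ we have $e^{z^2/2}\le\int_{-3x}^{3x}e^{\theta z-\theta^2/2}d\theta$. Since $12x\le p^\varepsilon$, Markov's inequality shows that typically
$$\sum_i\exp(Z_i^2/2+2K_i)\le p^{1+C\varepsilon}. \tag{A.2}$$
In particular $K_i\le x^2$ for all $i$.

The sum $V_i^2-U_i^2$ has mean $1+O(\varepsilon^4)$. Its terms and its variance are at most $b^2$. By Bernstein's inequality it differs from $1$ by more than $\sqrt\varepsilon$ with probability at most $2e^{-cx^2/\varepsilon}$. Also $S_i=Z_i+W_i+O(\varepsilon^3x)$ by (A.1). Together with Lemma A.1, this shows that typically, for all $i$,
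$$D_i=(1+U_i^2)(1+o_*),\qquad t_i=\frac{Z_i+W_i}{\sqrt{1+U_i^2}}+x\,o_* . \tag{A.3}$$
By Cauchy–Schwarz, $t_i^2\le Z_i^2+K_i+x^2o_*$. Hence typically
$$\sum_i\exp(t_i^2/2+K_i)\le p^{1+o_*}. \tag{A.4}$$
This proves (1).

*Step 2: a lower bound for $\max_it_i$.* We interpolate as in [22]. Put
$$\theta=x\varepsilon^{-1/3},\qquad M(z)=\theta^{-1}\log\sum_ie^{\theta z_i},\qquad \pi_i=\partial_iM .$$
Then $\partial_j\pi_i=\theta\pi_i(\delta_{ij}-\pi_j)$, and
$$\pi_i(z')=\pi_i(z)\{1+O(\varepsilon^{2/3})\}\quad\text{if }\|z'-z\|_\infty\le2b. \tag{A.5}$$

Let $G$ be an independent centered normal vector with covariance $(\rho_{ij})$, and let $Z^s=\sqrt sZ+\sqrt{1-s}\,G$. Evaluate $\pi$ at $Z^s$, and let $\pi^{(l)}$ be its value at $Z^s-\sqrt s\zeta_l$. Since $\pi^{(l)}$ is independent of $\zeta_l$, the mean value theorem and (A.5) give
$$\sum_iE\zeta_{li}\pi_i=\sqrt s\,\theta\Big\{E\sum_{i,j}\pi_i^{(l)}(\delta_{ij}-\pi_j^{(l)})c_l(i,j)+O(\varepsilon^{2/3}/N)\Big\}.$$
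By (A.5) the superscripts $(l)$ may be dropped. Gaussian integration by parts gives
$$\sum_iEG_i\pi_i=\sqrt{1-s}\,\theta\,E\sum_{i,j}\pi_i(\delta_{ij}-\pi_j)\rho_{ij}.$$
After summing over $l$, the leading terms cancel in
$$\frac d{ds}EM(Z^s)=\frac12\sum_iE\,\pi_i\Big(\frac{Z_i}{\sqrt s}-\frac{G_i}{\sqrt{1-s}}\Big).$$
Thus $EM(Z)=EM(G)+O(\varepsilon^{1/3}x)$.

By (C4), a greedy selection gives at least $p^{1-\eta_N}$ coordinates with pairwise $|\rho_{ij}|\le\eta_N$. The Sudakov–Fernique comparison with independent normals gives
$$EM(G)\ge E\max_iG_i\ge(1-\eta_N)x-C .$$
By the Efron–Stein inequality and (A.5),
$$\operatorname{Var}M(Z)\le\sum_lE\{M(Z)-M(Z-\zeta_l)\}^2\le C\sum_{l,i}E\,\pi_i(Z-\zeta_l)\zeta_{li}^2\le C.$$
So typically $M(Z)\ge EM(Z)-\sqrt x\ge(1-o_*)x$.

By (A.5), independence and (A.1), $E\sum_i\pi_i(Z)U_i^2\le C\varepsilon^4$. Hence the labels with $U_i^2>\varepsilon$ typically have $\pi(Z)$-mass at most $\varepsilon$. The labels with $Z_i<M(Z)-2\theta^{-1}\log(2p)$ have mass at most $1/(2p)$. Some label lies in neither set. Applying (A.3) to it shows that typically $\max_it_i\ge(1-o_*)x$.

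*Step 3: the set $\mathcal T$.* Choose a deterministic $\gamma=o_*$ with $\gamma\ge\varepsilon$ such that, typically, the sums in (A.2) and (A.4) are at most $p^{1+\gamma}$ and $\max_iH_i\ge(1-\gamma)\log p$. Put
$$\mathcal T=\{i:H_i\ge(1-4\gamma/h)\log p\}.$$
Then
$$\sum_{i\notin\mathcal T}w_i\le\frac{p^{1+\gamma}\,p^{h-4\gamma}}{p^{\beta(1-\gamma)}}\le p^{-\gamma},$$
which proves (2).

Let $i\in\mathcal T$. By (A.4), $t_i=(1+o_*)x$ and $K_i=x^2o_*$. Then (A.3) gives $Z_i/\sqrt{1+U_i^2}=(1+o_*)x$. Since $Z_i^2\le(1+\gamma)x^2$, we get $U_i^2=o_*$, and (3) follows.

Finally, let $j\ne\pm i$. By (C3), $\operatorname{Var}(Z_i+Z_j)\le2(1+r)+o(1)$. Bernstein's inequality gives
$$P\{Z_i+Z_j\ge2(1-o_*)x\}\le p^{-2/(1+r)+o(1)}.$$
At most $4p^{1+\eta_N}$ pairs have $|\rho_{ij}|>\eta_N$, and $2/(1+r)>1$. The labels $i$ and $-i$ cannot both lie in $\mathcal T$. A union bound proves (4). ∎

Now fix a row $l$. A superscript $0$ means that this row has been replaced by zero, and $E_l$ denotes expectation over this row alone. Put
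$$\Lambda=x+B^0,\qquad \Delta_j=H_j-H_j^0,\qquad v_j=\frac{(t_j)_+}{\sqrt{D_j}},\qquad A_j=\min(50,v_j/x).$$
The bound $\Delta_j\le1$ below is the Welch version of a fact about self-normalized sums that is also used in [9, 10].

**Lemma A.3.** *On $\Omega^0$ we have $v_j^0\le4B^0$ and, for every value of $\xi=\xi_{lj}$,*
$$\Delta_j\le1,\qquad|\Delta_j-v_j^0\xi|\le C(\varepsilon^4\Lambda|\xi|+\Lambda^2\xi^2),\qquad|A_j-A_j^0|\le C\Lambda|\xi|.$$
*Consequently, on $\Omega^0$,*
$$E_l|\Delta_j|\le C\Lambda/\sqrt N,\qquad E_l\min(|\Delta_j|,\Delta_j^2)\le C\Lambda^2/N .$$

*Proof.* We take $l\le n$, the other case being identical, and drop the label $j$. Put $z=\xi/\sqrt{D^0}$ and $\kappa=S_X^0/(n\sqrt{D^0})$. By Lemma A.1,
$$D^0\ge1/4,\qquad |t^0|\le2B^0,\qquad |\kappa|\le2B^0/n=o(1).$$
Hence $v^0\le4B^0$ and $|\kappa t^0|\le C\varepsilon^4$. Uniformly in $z$,
$$d:=D/D^0=1-2\kappa z+(1-n^{-1})z^2=(1+z^2)\{1+o(1)\},$$
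and $|1/d-1|\le C|z|$. Since $t=(t^0+z)/\sqrt d$,
$$t^2-(t^0)^2=\frac{2(1+\kappa t^0)t^0z-(1-n^{-1})(t^0z)^2+z^2}{d}. \tag{A.6}$$
Maximizing over the value of $t^0z$ bounds the numerator by $1+o(1)+z^2$. So $\Delta\le1$ if $t^0\ge0$. If $t^0<0$, then $2\Delta\le z^2/d\le2$.

If $t$ and $t^0$ are both nonnegative, the expansion of $\Delta$ follows from (A.6). If both are negative, then $\Delta=v^0=0$. In the remaining case $|t^0|\le|z|$, so $\Delta$ and $v^0\xi$ are both $O(z^2)$.

The bound on $A-A^0$ follows from $t/\sqrt D=(t^0+z)/(d\sqrt{D^0})$. The two moment bounds follow from $|\Delta|\le C(\Lambda|\xi|+\Lambda^2\xi^2)$ and $\Lambda^2\le N$. ∎

We now regard $w$ as a function of $H\in\mathbb R^I$ and put $\nu_{ij}=\delta_{ij}+w_j$. A family $(F_i)_{i\in I}$ of $C^2$ functions of $H$ is *$L$-regular* if, everywhere,
$$|F_i|\le Lw_i,\qquad|\partial_jF_i|\le Lw_i\nu_{ij},\qquad|\partial_j\partial_kF_i|\le Lw_i\nu_{ij}(\delta_{jk}+\nu_{ik}).$$

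**Lemma A.4.** *Every $L$-regular family satisfies*
$$E\sum_i\{\partial_iF_i(H)-F_i(H)\}=L\,o_* .$$

*Proof.* We compute $x^{-1}E\sum_iZ_iF_i$ in two ways. On the typical event we use Lemma A.2(2)–(3), and off it we use Cauchy–Schwarz with $E\max_iZ_i^2\le Cx^2$. This gives
$$x^{-1}E\sum_iZ_iF_i=E\sum_iF_i+L\,o_* . \tag{A.7}$$

For the second computation, fix $l$ and work on $\Omega^0$. We claim that
$$\sum_i\Big|F_i-F_i^0-\sum_j\Delta_j\,\partial_jF_i^0\Big|\le CL\sum_jw_j^0\min(|\Delta_j|,\Delta_j^2), \tag{A.8}$$
$$\sum_{i,j}|\partial_jF_i-\partial_jF_i^0|\le CL\sum_jw_j^0|\Delta_j|. \tag{A.9}$$
Regularity gives $\sum_i|F_i|\le L$ and $\sum_i|\partial_jF_i|\le2Lw_j$. If $\sum_jw_j^0|\Delta_j|>1$, these bounds prove both claims, because $\min(|u|,u^2)\ge|u|-1/4$.

Suppose instead that $\sum_jw_j^0|\Delta_j|\le1$. Consider any point $(H_j^0+\theta_j\Delta_j)_j$ with $0\le\theta_j\le1$. By Jensen's inequality and $\Delta_j\le1$, the weights at this point are at most $e^4w_j^0$. The bound on second derivatives then gives (A.9). For (A.8), first move the coordinates with $|\Delta_j|\le1$ and use a second order Taylor expansion. Then move the other coordinates and use the bound on first derivatives, which also controls their linear terms.

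We have $E_l\zeta_{li}=0$ and $|\zeta_{li}|\le C\varepsilon/x$. Lemma A.3 gives
$$E_l\zeta_{li}\Delta_j=v_j^0c_l(i,j)+O\{\varepsilon\Lambda^2/(xN)\}.$$
With (A.8) and Lemma A.3 again, it follows that
$$E_l\sum_i\zeta_{li}F_i=\sum_{i,j}c_l(i,j)\,v_j^0\,\partial_jF_i^0+O\{L\varepsilon\Lambda^2/(xN)\}.$$
By Lemma A.1, the remainder has expectation $O(L\varepsilon x/N)$ on $\Omega^0$.

Three further errors arise when we return to the full array.

- Replacing $v_j^0$ by $xA_j^0$ changes nothing unless $4B^0>50x$. By Lemma A.1 and Cauchy–Schwarz, the expected error is $O\{Lx/(pN)\}$.
- Replacing $A_j^0\,\partial_jF_i^0$ by $A_j\,\partial_jF_i$ costs $O(Lx^2/N^{3/2})$ in expectation, by (A.9) and Lemma A.3.
- The complement of $\Omega^0$ contributes $O(LN^{-3})$ to either side.

Each error is $Lx\,o_*/N$. Summing over $l$ gives
$$x^{-1}E\sum_iZ_iF_i=E\sum_{i,j}\rho_{ij}A_j\,\partial_jF_i+L\,o_* . \tag{A.10}$$
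By Lemma A.2, both $E\sum_{i\ne j}|\rho_{ij}|w_iw_j$ and $E\sum_iw_i|A_i-1|$ are $o_*$. So the right side of (A.10) equals $E\sum_i\partial_iF_i+L\,o_*$. Comparing with (A.7) proves the lemma. ∎

**Proof of Theorem 2.1.** Put $u_i=\log(w_i/h)$. We have
$$\sum_{i\in I}e^{\beta H_i}=p+\sum_{i=1}^pe^{\beta R_i^2/2}.$$
By Lemma A.2(2), the term $p$ is typically a fraction $o_*$ of the total. By Lemma A.2(1) and $\sum_i e^{\beta H_i}\le(\sum_i e^{H_i})^\beta$, the minimum in (2) is typically attained by its first entry. Hence, uniformly in $i$,
$$u_i=\beta(H_i-\hat a/2)+o_P(1). \tag{A.11}$$
Let $\Pi$ be the point process of the $u_i$. We show that it converges to a Poisson process with intensity $e^{-u}du$.

Let $f\ge0$ be smooth with compact support, and let $g$ be smooth with $g,g',g''$ bounded. Set
$$\Psi=\exp\Big\{-\sum_jf(u_j)\Big\},\qquad F_i=w_i\,g(u_i)\,\Psi .$$
We have $\partial_ju_i=\beta(\delta_{ij}-w_j)$ and $|f'(u_j)|+|f''(u_j)|\le Ce^{u_j}=Cw_j/h$. Therefore
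$$|\partial_j\Psi|\le Ch^{-1}w_j,\qquad|\partial_j\partial_k\Psi|\le Ch^{-2}w_j(\delta_{jk}+w_k).$$
The first two derivatives of $u\mapsto he^ug(u)$ at $u_i$ are $O(w_i)$. By the product rule, $(F_i)$ is $Ch^{-2}$-regular. Apply Lemma A.4 and divide by $h=\beta-1$:
$$\begin{aligned}E\,\Psi\Big\{&\sum_iw_ig(u_i)+\beta\sum_ie^{u_i}(g'-gf')(u_i)\\&-\beta\sum_iw_ie^{u_i}(g+g')(u_i)+\beta\sum_iw_ie^{u_i}g(u_i)\sum_jf'(u_j)\Big\}\to0 .\end{aligned} \tag{A.12}$$

*Step 1: bounded intensity.* Let $K$ be a compact interval and take $f=0$. Choose $g$ nonincreasing, constant near $-\infty$ and zero near $+\infty$, with $g'<0$ on $K$. The first and third terms in (A.12) are bounded, and the fourth vanishes. Hence
$$E\,\Pi(K)=O(1). \tag{A.13}$$

*Step 2: the weights move to $-\infty$.* Taking $f=0$ and $g=1$ gives $E\sum_iw_ie^{u_i}\to1$. So for $a<a'$,
$$E\sum_iw_i1\{u_i>a\}\le he^{a'}E\,\Pi([a,a'])+e^{-a'}\{1+o(1)\}.$$
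Let $N\to\infty$ and then $a'\to\infty$. For every $a$ we obtain
$$E\sum_iw_i1\{u_i>a\}\to0. \tag{A.14}$$

*Step 3: the Laplace functional.* For a smooth compactly supported $\varphi$, take
$$g(u)=e^{f(u)}\int_u^\infty\varphi(s)e^{-s-f(s)}\,ds .$$
Then $e^u(g'-gf')=-\varphi$. Also $g$ is constant near $-\infty$ and zero near $+\infty$. By (A.14), the bounded variables
$$\sum_iw_ig(u_i)\quad\text{and}\quad\sum_iw_ie^{u_i}(|g|+|g'|)(u_i)$$
converge in $L^2$ to $g(-\infty)$ and $0$, respectively.

Since $f\ge0$ and $f''$ is bounded, $(f')^2\le Cf$. By Cauchy–Schwarz,
$$\Psi\sum_j|f'(u_j)|\le C\,\Pi(\operatorname{supp}f)^{1/2},$$
which is bounded in $L^2$ by (A.13). The second line of (A.12) therefore contributes $o(1)$. We obtain
$$E\Big\{\Psi\sum_i\varphi(u_i)\Big\}=E\Psi\int\varphi(u)e^{-u-f(u)}\,du+o(1). \tag{A.15}$$

Let $\ell_N(s)=E\exp\{-s\sum_if(u_i)\}$ for $0\le s\le1$. Apply (A.15) with $sf$ in place of $f$ and with $\varphi=f$:
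$$-\ell_N'(s)=\ell_N(s)\int f(u)e^{-u-sf(u)}\,du+o(1).$$
The error tends to zero for each $s$, and it is uniformly bounded by (A.13). Solving this linear equation and using dominated convergence gives
$$\ell_N(1)\to\exp\Big\{-\int(1-e^{-f(u)})e^{-u}\,du\Big\}.$$
So $\Pi$ converges in distribution, in the vague topology on $\mathbb R$, to the stated Poisson process.

*Step 4: no points escape to $+\infty$.* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,a]$ and to $1$ on $[a+1,\infty)$. With $f=0$ and $g=e^{-u}\chi$, (A.12) becomes
$$E\sum_i\chi(u_i)=\beta E\sum_i(1-w_i)\chi'(u_i)+o(1).$$
By (A.15) with $f=0$ and $\varphi=\chi'$,
$$\limsup_NE\,\Pi([a+1,\infty))\le\int\chi'(u)e^{-u}\,du\le e^{-a}.$$

Hence the $k$ largest points of $\Pi$ converge jointly to those of the limit process, which are $(-\log\Gamma_j)_{j\le k}$. By (A.11), this is the second assertion of the theorem. The first follows from
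$$P\{-2\log\Gamma_1-\log(4\pi)\le u\}=P\Big\{\Gamma_1\ge\frac{e^{-u/2}}{2\sqrt\pi}\Big\}.\qquad∎$$

**Proof of Theorem 2.2.** (a) Let $i$ maximize $|\psi_i|$. Then $R_i=|S_i+\psi_i|/\sqrt{D_i}$. Here $S_i=O_P(1)$, and $D_i\to1$ in probability by (C1) and the weak law of large numbers. Thus $R_i^2/\psi_i^2\to1$ in probability. Since $\hat a\le2(1+h)\log p$, we get $T\to\infty$ in probability.

(b) Let $k$ bound the number of signals. Let $\tilde R_i$ be the roots computed from the data centered at the true means. They agree with $R_i$ when $\psi_i=0$, so $\tilde R_{(k+1)}\le\max_{\psi_i=0}R_i$. Theorem 2.1 and the first paragraph of its proof give
$$h\sum_{i=1}^pe^{\beta\tilde R_i^2/2}=O_P(1)\,e^{\beta\tilde R_{(k+1)}^2/2}.$$
On the event that the margin is at least $M_N$, it follows that
$$\hat a-R_{(1)}^2\le\frac2\beta\log\{hk+O_P(1)e^{-M_N/2}\}.$$
The right side tends to $-\infty$ in probability. ∎

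**Proof of Theorem 3.1.** (a) Under $P_0$, the variables $R_i^2/(N+R_i^2)$ are independent with law $\mathrm{Beta}(1/2,(N-2)/2)$. For $N\ge4$, this law has density at least $\frac12(1-u)^{(N-4)/2}$. Hence
$$P_0(R_i^2>y)\ge N^{-1}(1+y/N)^{-N/2}.$$
Take $y=2\log p+N^{1/3}$. Then
$$\frac N2\log\Big(1+\frac yN\Big)=\frac y2-\frac{y^2}{4N}+O(1)=\log p-\frac{N^{1/3}}2+O(1).$$
So $pP_0(R_i^2>y)\to\infty$, and some $R_i^2$ exceeds $y$ with probability tending to one.

Sample kurtoses and squared sample skewnesses are at most $N$. The formula in Theorem 2.1 of [11] therefore gives $|\hat q_i(u)|\le CNu^5$ for $u\ge1$. At a coordinate with $R_i^2>y$,
$$1-\tilde J_i(R_i)\le Cy^{5/2}e^{-y/2}=o(1/p).$$
By Mills' ratio, $T''\to\infty$ in probability.

(b) Let $\boldsymbol Y_1\sim N(0,I_p)$ and $\boldsymbol X_1=Q\boldsymbol G$, where $\boldsymbol G\sim N(0,I_p)$. The independent scalar $Q$ equals $N^{1/q}$ with probability $1/N$, and $1$ otherwise. The components are uncorrelated and have bounded standardized $q$th moments. So Theorem 2.1 applies with the choice (3).

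The events that no row, or exactly one row, has $Q\ne1$ both have probability bounded away from zero. Therefore $R_{(1)}^2-\hat a$ is tight given either event, and (A.11) holds given either event.

Couple the two conditional models by taking a standard normal array and multiplying its first row by $N^{1/q}$. Let $H$ and $H'$ belong to the original and the modified array. They share the same $H^0$ for $l=1$. It suffices to show that
$$\sum_ie^{\beta H_i'}\Big/\sum_ie^{\beta H_i}\to0\quad\text{in probability}, \tag{A.16}$$
because the two maxima then differ by a diverging amount.

By Lemma A.3, $\sum_iw_i^0|\Delta_i|=o_P(1)$. Jensen's inequality gives $\sum_iw_i^0e^{\beta\Delta_i}\ge1-o_P(1)$.

A label with $H_i^0<x^2/4$ and $|\Delta_i|\le1$ lies outside $\mathcal T$ and satisfies $w_i^0\le e^4w_i$. Hence the labels with $H_i^0<x^2/4$ have total $w^0$-mass $o_P(1)$.

By Lemma A.1 and a chi-squared tail bound, all $D_i^0$ lie in $[1/4,2]$ with probability tending to one. Given the other rows, the variable $z$ in (A.6) for the modified array is then centered normal, with standard deviation of order $N^{1/q-1/2}$. For labels with $H_i^0\ge x^2/4$, it follows that $z\to0$ and $t_i^0|z|\to\infty$ in conditional probability, uniformly in $i$. By (A.6), $H_i'-H_i^0\to-\infty$ in the same sense. Since $H_i'-H_i^0\le1$ on $\Omega^0$,
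$$\sum_iw_i^0e^{\beta(H_i'-H_i^0)}=o_P(1).$$
This proves (A.16).

(c) Define $\tau>0$ and $\mu\in(0,1)$ by
$$\frac N2\log(1+\tau)=\log p-N^{2/3},\qquad 1-\mu^2=\frac1{1+\tau}.$$
For $1\le i\le p$, let $P_i$ differ from $P_0$ only in coordinate $i$, where the two samples are $N(\mu,1-\mu^2)$ and $N(-\mu,1-\mu^2)$. Then
$$\psi_i^2=N\tau=\{1+o(1)\}N(e^{2\log p/N}-1),$$
which satisfies the stated bound.

Let $\mathcal L_i=dP_i/dP_0$. Under $P_i$, $\log\mathcal L_i$ has mean $\frac N2\log(1+\tau)$ and variance $O(N)$. By Chebyshev's inequality, the variables
$$\mathcal L_i'=\mathcal L_i\,1\{\mathcal L_i\le pe^{-N^{2/3}/2}\}$$
have $P_0$-mean $1-o(1)$. They are independent under $P_0$, and their average has variance at most $e^{-N^{2/3}/2}$. Therefore $p^{-1}\sum_{i=1}^p\mathcal L_i\to1$ in $L^1(P_0)$. The average power of any test over $P_1,\dots,P_p$ thus equals its rejection probability under $P_0$ up to $o(1)$. Some $P_i$ is the required alternative. ∎
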